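# Prequential Hyvärinen Model Selection with Exponentially or Infinitely Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prequential Hyvärinen score can compare Bayesian models with improper priors, but its consistency has been argued only for a fixed finite list of models. For normal linear models, with variance known or unknown, we remove this restriction by making each model wait before it is scored, for a time governed by its prior probability. The resulting error bounds hold for every design and at all sample sizes simultaneously. For random designs they give strong consistency among infinitely many regressors, and a required sample size that is logarithmic in the number of regressors when that number is finite.

**Keywords:** consistent model selection, high-dimensional regression, Hyvärinen score, improper prior, prequential.

## 1 Introduction

Dawid and Musio (2015a) argued that the prequential Hyvärinen score selects consistently among finitely many normal linear models with well-behaved designs. They left open the case of growing dimension. In their rejoinder (2015b) they asked whether some counterpart of prior model probabilities could handle a growing or countably infinite class. We construct such a counterpart and prove the following, for both known and unknown variance.

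- For two nested true models and an arbitrary design, we find the necessary and sufficient condition for the score difference to diverge almost surely (Theorem 5.2).
- For countably many models and an arbitrary design, we bound all score differences at all sample sizes. With any prescribed probability, no strict superset of the true model is ever selected (Theorem 5.4).
- For a random design satisfying a separation condition, selection is strongly consistent, with no moment assumptions. With $p$ regressors, $s$ of them active with signal strength $\delta$, a sample size of order $(s+\delta^{-1})\log(p/\delta)$ suffices (Theorem 6.2). This order is optimal when $1/p\le\delta\le1/s$.

## 2 Model Selection by the Hyvärinen Score

### 2.1 Earlier Work

The score of Hyvärinen (2005), for a forecast $Q$ with density $q$ on the line, is

$$S_H(z,Q)=2(\log q)''(z)+\{(\log q)'(z)\}^2 .$$

It is unchanged when $q$ is rescaled, so the arbitrary constant in an improper prior has no effect. In the prequential approach (Dawid, 1984), the scores of a model's successive predictive distributions are added, and the model with the smallest total is chosen.

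Dawid and Musio (2015a) assume that the $i$th leverage in a $d$-dimensional linear model is about $d/i$. For two true models with known variance they obtain a score difference $(d_2-d_1)(\log n)/\sigma^2+o_p(\log n)$. For false linear models they examine expected scores, and for unknown variance they give an argument that they do not claim to be rigorous. Shao et al. (2019) prove almost sure consistency for two fixed parametric models whose limiting discrepancies differ, and state a conjecture for nested models.

Growing dimension is much better understood for criteria based on likelihood: see Chen and Chen (2008), Wainwright (2009), Moreno et al. (2010), Luo and Chen (2011), and Johnson and Rossell (2012). We know of no corresponding result for the prequential Hyvärinen score.

### 2.2 The Linear Model

Let

$$Y_i=x_i^{\mathrm T}\beta+\sigma\xi_i\qquad(i=1,2,\ldots),$$

where the $\xi_i$ are independent $\mathcal N(0,1)$. The regressors form a finite or countable set, and $\beta$ has finite support $T$, of size $s$. A *model* is a finite set $M$ of regressors, and we call it *true* if $M\supseteq T$. Unless described as random, the design is fixed and arbitrary. In particular, no rank condition is imposed.

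Fix $M$. Let $N_i$ be the space of vectors supported on the first $i$ coordinates and orthogonal to the columns in $M$. Let $\Pi_i$ be the orthogonal projection onto $N_i$, and $\mathbf e_i$ the $i$th coordinate vector. Define

$$\nu_i=\dim N_i,\quad R_i=\|\Pi_iY\|^2,\quad w_i=\|\Pi_i\mathbf e_i\|^2,\quad h_i=1-w_i,\quad H_n(M)=\sum_{i\le n}h_i .$$

Thus $R_i$ is the residual sum of squares, on $\nu_i\ge i-|M|$ degrees of freedom, and $h_i$ is the leverage of observation $i$ among the first $i$. A superscript will indicate the model when necessary.

The space $N_i$ is the orthogonal sum of $N_{i-1}$ and the span of $\Pi_i\mathbf e_i$. When $w_i>0$ put

$$Z_i=w_i^{-1/2}\,\mathbf e_i^{\mathrm T}\Pi_iY .$$

These recursive residuals (Brown et al., 1975) are independent $\mathcal N(\mu_i,\sigma^2)$, with $\mu_i=0$ if $M$ is true. The coefficient of $Y_i$ in $Z_i$ is $w_i^{1/2}$, and $R_i=R_{i-1}+Z_i^2$. Indices with $w_i=0$ are omitted from sums involving $Z_i$ or $\mu_i$.

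Give the mean a flat prior, and do the same for $\log\sigma$ if $\sigma$ is unknown. As a function of $Y_i$, the predictive density is then proportional to $\exp(-R_i/2\sigma^2)$ for known variance, and to $R_i^{-\nu_i/2}$ for unknown variance. The respective incremental scores, as in Dawid and Musio (2015a), are

$$S_i(M)=\frac{w_i(Z_i^2-2\sigma^2)}{\sigma^4},\qquad S_i(M)=\frac{w_i\nu_i\{(\nu_i+4)Z_i^2-2R_i\}}{R_i^2}.\tag{1}$$

If $w_i=0$ the predictive density is flat and $S_i(M)=0$. All results cover both versions of (1) unless we say otherwise. Both scale as $\sigma^{-2}$, so **we take $\sigma=1$ in all lemmas and proofs**. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

We shall use three standard inequalities.

- A non-negative supermartingale started at 1 ever reaches $e^u$ with probability at most $e^{-u}$ (Ville, 1939).
- By Chernoff's bound, each of the events $\chi^2_\nu<\nu/2$ and $\chi_\nu^2>2\nu$ has probability at most $e^{-\nu/11}$. The first bound also holds for a non-central $\chi^2_\nu$, which is stochastically larger.
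- For a symmetric matrix $A$, a standard normal vector $\xi$ and $u\ge1$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$\Pr\{|\xi^{\mathrm T}A\xi-\operatorname{tr}A|>C(\|A\|_F\sqrt u+\|A\|u)\}\le e^{-u}.\tag{2}$$

## 3 Prior Probabilities over Models

### 3.1 Additive Penalty

Given prior model probabilities $\alpha(M)$, one might add a multiple of $-\log\alpha(M)$ to the score, in the spirit of the pseudo-Bayes factor of Katzfuss and Bhattacharya (2015). Dawid and Musio (2015b) point out that the multiplier would have to carry physical units. There is a further obstacle: when the variance is unknown, the early scores have heavy lower tails.

**Proposition 3.1.** *Let the variance be unknown, and let the design have $p$ columns with independent $\mathcal N(0,1)$ entries. Fix $\beta$ and an integer $m\ge2$ with $m>s$. Score all models of dimension at most $m$ on observations $m+1,\ldots,n$. If $n\to\infty$ and $\log p/\log n\to\infty$, then with probability tending to 1 some model $\{j\}$, $j\notin T$, has a total score lower than that of $T$ by more than $p^{1/(m+2)}$.*

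*Proof.* Condition on $Y$ and the columns in $T$. In this proof only, constants may depend on $m$ and on the first $m+2$ entries of these vectors. Put $y=(Y_1,\ldots,Y_{m+1})$, and choose $v_0\ne0$ orthogonal to $y$ with last coordinate 0. Consider a column that begins with $y+tv$ and whose next entry lies in $[Y_{m+2}+1,Y_{m+2}+2]$.

The residuals of $y$ on $y+tv$ equal those of $-tv$. So $t^2S_{m+1}$ is the score for response $-v$ and regressor $y+tv$. This is continuous at $(t,v)=(0,v_0)$, and is negative there because $Z_{m+1}=0$. Hence $S_{m+1}\le-c/t^2$ for small $t>0$ and all $v$ in a fixed ball about $v_0$.

For these $t$ and $v$, the first $m+2$ entries of the column stay a positive distance from the multiples of $(Y_1,\ldots,Y_{m+2})$, so $R_{m+2}\ge c$. Every later score is at most $\nu_i(\nu_i+4)/R_i\le Cn^2$.

Each column outside $T$ has the stated form, independently, with probability at least $ct^{m+1}$. Take $t=p^{-1/(m+2)}$. With probability tending to 1 there is such a column, and its total score is at most $-cp^{2/(m+2)}+Cn^3$. The total for $T$ is at least $-2n^2/R^T_{m+1}$. ∎

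In this setting, even a penalty of $n\log p$ per regressor fails.

### 3.2 Delayed Scoring

A flat forecast scores 0, whereas a true model with known variance has expected incremental score $-w_i/\sigma^2$. We can therefore penalise a model, in the correct units, by making it issue flat forecasts for a while. This also discards the unstable early terms. Training samples are familiar from Berger and Pericchi (1996). Here their length varies with the model, and the unequal totals are deliberately left unadjusted.

Choose weights $\pi_j>0$ with $\sum_j\pi_j\le1$, an error level $\varepsilon\in(0,\tfrac14]$, and a constant $K\ge1$. Define

$$\kappa_0=K\log\frac1\varepsilon,\quad \kappa_j=K\log\frac1{\varepsilon\pi_j},\quad \kappa(M)=\sum_{j\in M}\kappa_j,\quad \tau(M)=\kappa_0+\kappa(M).$$

This corresponds to the prior $\alpha(M)\propto\prod_{j\in M}\varepsilon\pi_j$. The starting index and cumulative score of $M$ are

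$$m_M=\inf\Big\{m:\sum_{i\le m}w_i^M\ge\tau(M)\Big\},\qquad S_n^*(M)=\sum_{m_M<i\le n}S_i(M).\tag{3}$$

Call $M$ *eligible* at time $n$ if $m_M<n$, and let $\widehat M_n$ minimise $S^*_n$ over the eligible models. The starting indices do not involve $n$, $s$, $\sigma$ or the responses.

Since $\prod_j(1+\varepsilon\pi_j)\le e^\varepsilon$, we have, summing over finite sets,

$$\sum_Ae^{-\kappa(A)/K}\le2,\qquad\sum_{A\neq\emptyset}e^{-3\kappa(A)/K}\le\varepsilon^2(e^\varepsilon-1)\le\varepsilon/8.\tag{4}$$

In particular, only finitely many models are eligible at any time.

If $I\subseteq M$ then $w_i^M\le w_i^I$, so $m_I\le m_M$. The sum defining $m_M$ overshoots $\tau(M)$ by less than 1. Hence, for $m_M\le n<\infty$,

$$\sum_{m_I<i\le m_M}w_i^I\ \ge\ \kappa(M\setminus I)-1,\tag{5}$$

$$g_n(I,M):=\sum_{m_I<i\le n}w^I_i-\sum_{m_M<i\le n}w^M_i\ \le\ \kappa(M\setminus I)+1+H_n(M)-H_n(I).\tag{6}$$

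## 4 Normal and Student Forecasts

For $\eta\in\mathbb R$, $a\ge0$ and $0\le\omega\le1/40$, write $[\eta,a,\omega]$ for the forecast with density proportional to

$$\{1+\omega a(z-\eta)^2\}^{-1/(2\omega)}.$$

It is normal, with precision $a$, when $\omega=0$, and flat when $a=0$. Its score is $f^2+2f'$, where

$$f(z)=-\frac{a(z-\eta)}{1+\omega a(z-\eta)^2},\qquad|f'|\le a .$$

In this notation (1) becomes

$$S_i(M)=w_i\,S_H(Z_i,[0,a_i,\omega_i]),\tag{7}$$

with $(a_i,\omega_i)=(1,0)$ for known variance and $(a_i,\omega_i)=(\nu_i/R_{i-1},1/\nu_i)$ for unknown variance.

### 4.1 An Exponential Inequality

For the log-score, error bounds come from the fact that a likelihood ratio has expectation at most 1. The next lemma supplies a substitute. It is an approximate form of what van Erven et al. (2015) call the central condition.

**Lemma 4.1.** *Let $P=[\eta_P,a_P,\omega_P]$ and $Q=[\eta_Q,a_Q,\omega_Q]$, where*

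$$\tfrac14\le a_P\le8,\qquad0\le a_Q\le8.\tag{8}$$

*Put $\omega=\max(\omega_P,\omega_Q)$ and $\rho=\min(1,|\eta_P-\eta_Q|+|a_P-a_Q|)$. Let $z\sim P$ and $\Delta=S_H(z,Q)-S_H(z,P)$. There is an absolute constant $\lambda_0>0$ such that*

$$\mathrm E\,e^{-\lambda\Delta}\le\exp(-c\lambda\rho^2+C\omega^2)\qquad(0\le\lambda\le\lambda_0).\tag{9}$$

*Moreover $\mathrm E\Delta\ge0$, and*

$$\mathrm E\Delta+\mathrm E\Delta^2\le C\{\rho^2+\omega^2+a_Q^4(\eta_P-\eta_Q)^4\}.\tag{10}$$

*Proof.* Take $\eta_P=0$ and write $\eta=\eta_Q$. The density $q$ of $P$ satisfies

$$e^{-4z^2}\le q(z)/q(0)\le(1+z^2/160)^{-20}.$$

Hence $c\le q\le C$ on $[-1,1]$, $\mathrm Ez^{16}\le C$ and $\int q^{1/2}\le C$. Integration by parts gives

$$\mathrm E\Delta=\mathrm E(f_Q-f_P)^2,\qquad \mathrm ES_H(z,P)=-\mathrm Ef_P^2 .$$

We shall find $\Delta'\le\Delta$ with

$$\mathrm E\Delta'\ge c\rho^2-C\omega^2,\qquad\mathrm E\Delta'^4\le C(\rho+\omega)^4,\qquad-\Delta'\le f_P^2+32.\tag{11}$$

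*Case $|\eta|\le1$.* Take $\Delta'=\Delta$. The last part of (11) follows from $|f'|\le8$. On the parameter set $[-1,1]\times[0,8]\times[0,1/40]$, the derivatives of $f$ and $S_H$ with respect to the three parameters are bounded by $C(1+z^4)$. Thus

$$|f_Q-f_P|+|\Delta|\le C(\rho+\omega)(1+z^4),$$

which gives (10) and the middle part of (11).

On $[-1,1]$, $f_Q-f_P$ is within $C\omega$ of the linear function $(a_P-a_Q)z+a_Q\eta$. The $L^2$ norm of this function is at least $c\rho$, because $|\eta|/4\le a_Q|\eta|+|a_P-a_Q|$. This gives the first part of (11).

*Case $|\eta|>1$.* Now $\rho=1$, and (10) follows from $|f_Q(z)|\le a_Q|\eta|+8|z|$. By symmetry suppose $\eta>1$. Choose an absolute constant $B$ such that $\mathrm E(B-8|z|)_+^2\ge17$. Form $\Delta'$ from $\Delta$ by replacing $f_Q^2$ with $\min\{f_Q^2,(B+8|z|)^2\}$. Then $|\Delta'|\le C(1+z^2)$, and the last two parts of (11) hold.

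If $|f_Q(0)|\le B$, then $\Delta'=\Delta$. On $[0,1]$ we have $f_Q\ge0$ and $f_P(z)\le-cz$, so $\mathrm E\Delta'\ge c$. If $|f_Q(0)|>B$, then $|f_Q(z)|\ge B-8|z|$, so $\mathrm E\Delta'\ge\mathrm E(B-8|z|)_+^2-16\ge1$. This proves (11) in both cases.

The inequality $x/(1+x)\le\log(1+x)$ gives $f_P^2\le-16\log\{q(z)/q(0)\}$. Writing $\Delta'_-$ for the negative part, we obtain, for $\lambda\le1/64$,

$$\mathrm E\,e^{2\lambda\Delta'_-}\le e\int\{q(0)q(z)\}^{1/2}dz\le C .$$

Finally, $e^{-x}\le1-x+\frac12x^2e^{x_-}$ and the Cauchy–Schwarz inequality yield

$$\mathrm E\,e^{-\lambda\Delta}\le\mathrm E\,e^{-\lambda\Delta'}\le1-\lambda(c\rho^2-C\omega^2)+C\lambda^2(\rho^2+\omega^2).$$

This implies (9) when $\lambda_0$ is small enough. ∎

### 4.2 Prequential Application

Suppose that, relative to some filtration, $z_i$ has conditional law $P_i$, and that $P_i$ and $Q_i$ are predictable forecasts of the above form. Let $\Delta_i$ and $\rho_i$ be as in Lemma 4.1, and let $w_i\in[0,1]$ be constants.

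**Lemma 4.2.** *Suppose $\sum_i(\omega_{P_i}^2+\omega_{Q_i}^2)\le1$, and let $u\ge1$. On the event that (8) holds for every $i$, apart from a set of probability $e^{-u}$,*

$$\sum_{i\le n}w_i\Delta_i\ge c\sum_{i\le n}w_i\rho_i^2-Cu\qquad\text{for all }n.$$

*Proof.* Replace $w_i$ by 0 whenever (8) fails; this change is predictable. By (9) with $\lambda=\lambda_0w_i$,

$$\exp\sum_{i\le n}\{-\lambda_0w_i\Delta_i+c\lambda_0w_i\rho_i^2-C(\omega_{P_i}^2+\omega_{Q_i}^2)\}$$

is a supermartingale. Apply Ville's inequality. ∎

In our applications the non-zero values of $\omega$ for each model are reciprocals of distinct integers above 40, so the summability condition always holds.

## 5 Linear Model: Arbitrary Design

The lemmas of this section hold for any finite, non-random starting indices such that $\nu^M_{m_M}\ge40$, and $m_I\le m_M$ when $I\subseteq M$. The indices (3), when finite, qualify for $K\ge40$, since $\nu^M_{m_M}\ge\tau(M)$.

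For unknown variance, let $G(M)$ be the event that $R_i^M\ge\nu_i^M/2$ for all $i\ge m_M$. For true $M$, let $G^+(M)$ be the event that, in addition, $R_i^M\le2\nu_i^M$ for these $i$. For known variance both denote the sure event. Summing the chi-squared bounds over the degrees of freedom shows that either event fails with probability at most

$$24\exp(-\nu^M_{m_M}/11).\tag{12}$$

### 5.1 Two True Models

Let $I\subseteq M$ both be true. When $w_i^M>0$, put $r_i=w_i^M/w_i^I$. Since $N_i^M\subseteq N_i^I$, comparison of the coefficients of $Y_i$ shows that

$$Z_i^M=r_i^{1/2}(Z_i^I-\eta_i),$$

where $\eta_i$ is a linear combination of the earlier $Z_l^I$. As $Z_i^M$ has variance 1, we have $\eta_i\sim\mathcal N\{0,(1-r_i)/r_i\}$. From (7),

$$S_i(M)=w_i^I\,S_H(Z_i^I,[\eta_i,r_ia_i^M,\omega_i^M]).\tag{13}$$

When $w_i^M=0$, put $r_i=\eta_i=0$.

**Lemma 5.1.** *Let $u\ge1$. On $G^+(I)\cap G(M)$, apart from a set of probability $e^{-u}$, we have for all $n\ge m_M$*

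$$S_n^*(M)-S_n^*(I)\ge c\sum_{m_I<i\le m_M}w_i^I+c\sum_{m_M<i\le n}w_i^I\min(1,\eta_i^2)-Cu .$$

*Proof.* Consider the indices $i>m_I$ with $w_i^I>0$.

*Variance known.* Apply Lemma 4.2 with $z_i=Z_i^I$, weights $w_i^I$ and $P_i=[0,1,0]$. Let $Q_i$ be the flat forecast $[0,0,0]$ if $i\le m_M$ or $w_i^M=0$, and the forecast in (13) otherwise. Then $\rho_i=1$ for a flat forecast, and $\rho_i^2\ge\min(1,\eta_i^2)$ otherwise.

*Variance unknown.* We pass to a scale-invariant filtration, as in sequential $t$-testing (Lai, 1976). Put $v=R^I_{m_I}/\nu^I_{m_I}$ and $z_l=Z_l^I/\sqrt v$. For $i\ge m_I$, let $\mathcal F_i$ be generated by $(z_l)_{l\le i}$, or equivalently by the direction of the vector $(Z_l^I)_{l\le i}$.

By spherical symmetry, $Z_i^I/(R^I_{i-1})^{1/2}$ is independent of $\mathcal F_{i-1}$, with density proportional to $(1+t^2)^{-\nu_i^I/2}$. So the conditional law of $z_i$ is exactly

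$$P_i=[0,va_i^I,\omega_i^I].$$

Take $Q_i=[\eta_i/\sqrt v,\ vr_ia_i^M,\ \omega_i^M]$, or flat at the same indices as before. This forecast is $\mathcal F_{i-1}$-measurable, and

$$\sum_{m_I<i\le n}w_i^I\Delta_i=v\{S_n^*(M)-S_n^*(I)\}.$$

On $G^+(I)\cap G(M)$ we have $\frac12\le v\le2$, $\frac12\le a_i^I\le4$, and $a_i^M\le4$ for $i>m_M$. Thus (8) holds. Also $\rho_i\ge\frac14$ for a flat forecast, and $\rho_i^2\ge\frac12\min(1,\eta_i^2)$ otherwise. Lemma 4.2 completes the proof. ∎

The next theorem concerns the original criterion of Dawid and Musio, since its conclusion does not depend on where scoring starts.

**Theorem 5.2.** *Let $I\subseteq M$ be true models, scored from any fixed indices beyond which (1) is defined. If*

$$\sum_i(h_i^M-h_i^I)=\infty,\tag{14}$$

*then $S_n^*(M)-S_n^*(I)\to\infty$ almost surely. Otherwise the difference converges almost surely to a finite limit.*

*Proof.* Let $k=|M\setminus I|$. The difference $\nu_i^I-\nu_i^M$ is non-decreasing and at most $k$, so $w_i^M=0<w_i^I$ for at most $k$ indices. Start both scores at a large common index $t$ beyond these. By (12), the probability of $G=G^+(I)\cap G(M)$ tends to 1 as $t\to\infty$. It is therefore enough to argue on $G$. Note that $h_i^M-h_i^I=w_i^I(1-r_i)$.

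Suppose (14) holds. We have $\min(1,\eta_i^2)\ge(1-r_i)\min(1,U_i^2)$ for some standard normal variables $U_i$, possibly dependent. For any event $E$ of positive probability, $\mathrm E\{1_E\min(1,U_i^2)\}$ is bounded away from 0 uniformly in $i$. Hence $\sum_iw_i^I\min(1,\eta_i^2)$ cannot be bounded on such an event, and so is almost surely infinite. Apply Lemma 5.1 and let $u\to\infty$.

Suppose (14) fails. The variable $F_i=R_i^I-R_i^M$ is chi-squared on at most $k$ degrees of freedom. On $G$, the forecasts in the proof of Lemma 5.1 satisfy

$$a_{Q_i}\le8r_i,\qquad|a_{P_i}-a_{Q_i}|\le C(1-r_i)+C(k+F_{i-1})/\nu_i^M .$$

By (10), the conditional expectations of $\Delta_i$ and $\Delta_i^2$ therefore lie between 0 and

$$C\{\min(1,\eta_i^2)+r_i^4\eta_i^4+(1-r_i)^2+(1+k+F_{i-1})^2/(\nu_i^M)^2\}.$$

This bound has expectation at most $C(1-r_i)+C(1+k)^2/(i-|M|)^2$, which is summable after multiplication by $w_i^I$. So the conditional means and variances of $w_i^I\Delta_i$ are almost surely summable on $G$. By the martingale convergence theorem, $\sum_iw_i^I\Delta_i$ converges almost surely there. ∎

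### 5.2 Wrong Mean

Let $S_n^0(M)$ be the cumulative *known-variance* score of $M$, from the same starting index, computed on the errors $\xi$ in place of $Y$. For these data every model is true, so Lemma 5.1 applies to $S_n^0$ for any nested pair. We need three further comparisons.

**Lemma 5.3.** *Define*

$$\Lambda_n(M)=\sum_{m_M<i\le n}w_i^M\min\{1,(\mu_i^M/\sigma)^2\}.$$

*For $u\ge1$, each of the following holds apart from a set of probability $e^{-u}$.*

*(a) For a given model $M$, on $G(M)$: $\ S_n^*(M)-S_n^0(M)\ge c\Lambda_n(M)-Cu$ for all $n\ge m_M$.*

*(b) On $G^+(T)$: $\ S_n^*(T)-S_n^0(T)\le C(u+\log n)$ for all $n\ge m_T$.*

*(c) For given $I\subseteq T$ and $n\ge m_T$: $\ S_n^0(T)-S_n^0(I)\le C\{g_n(I,T)+u\}$.*

*Proof.* (a) Apply Lemma 4.2 to the independent variables $Z_i^M$, with $P_i=[\mu_i^M,1,0]$ and $Q_i=[0,a_i^M,\omega_i^M]$. The weighted scores of the $P_i$ add up to $S_n^0(M)$, and $\rho_i\ge\min(1,|\mu_i^M|)$.

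(b) For known variance the difference is 0. For unknown variance, let $q_i$ be the density of $P_i=[0,a_i^T,\omega_i^T]$, and let $\varphi$ be that of $Q_i=[0,1,0]$. Given the earlier residuals, $Z_i=Z_i^T$ has density $\varphi$. The conditional expectation of

$$e^{-\lambda_0w_i\Delta_i}\,q_i(Z_i)/\varphi(Z_i)$$

is thus an expectation under $P_i$, and is bounded by (9). Arguing as in Lemma 4.2, we find that on $G^+(T)$, apart from probability $e^{-u}$, for all $n\ge m=m_T$,

$$\lambda_0\{S_n^*(T)-S_n^0(T)\}\le u+C+\log\prod_{m<i\le n}\frac{\varphi(Z_i)}{q_i(Z_i)} .$$

Here

$$q_i(Z_i)=\frac{\Gamma(\nu_i/2)\,R_{i-1}^{(\nu_i-1)/2}}{\sqrt\pi\,\Gamma\{(\nu_i-1)/2\}\,R_i^{\nu_i/2}} .$$

So the product telescopes to $L_{\nu_n}(R_n)/L_{\nu_m}(R_m)$, where $L_\nu(R)=(R/2)^{\nu/2}e^{-R/2}/\Gamma(\nu/2)$.

By Stirling's formula, $L_\nu(\nu x)$ is within constant factors of $\sqrt\nu\exp\{-\nu(x-1-\log x)/2\}$. The numerator is therefore at most $C\sqrt n$. On $G^+(T)$ the denominator is at least $c\exp\{-(R_m-\nu_m)^2/\nu_m\}$. There we also have $|R_m-\nu_m|\le\nu_m$, so (2) gives $(R_m-\nu_m)^2/\nu_m\le Cu$ apart from probability $e^{-u}$. Replacing $u$ by $u+1$ accounts for the two exceptional sets.

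(c) Let $B_M$ be the $n\times n$ matrix whose $i$th row is $\mathbf e_i^{\mathrm T}\Pi_i^M$ for $i>m_M$, and 0 otherwise. Its rows are orthogonal, so $\|B_M\|\le1$. Also

$$S_n^0(M)=\|B_M\xi\|^2-2\|B_M\|_F^2 .$$

Write $g=g_n(I,T)$. Since $\Pi_i^I-\Pi_i^T$ is a projection,

$$\|B_T-B_I\|_F^2=\|B_I\|_F^2-\|B_T\|_F^2=g .$$

Hence $A=B_T^{\mathrm T}B_T-B_I^{\mathrm T}B_I$ has $\operatorname{tr}A=-g$, $\|A\|\le1$ and $\|A\|_F\le2\sqrt g$. The score difference is $\xi^{\mathrm T}A\xi+2g$, and (2) applies. ∎

### 5.3 Selection among Countably Many Models

We now combine these bounds by a union bound weighted by the prior, a device familiar from Barron and Cover (1991).

**Theorem 5.4.** *There are absolute constants $K_0$, $c$ and $C$ with the following property. Use the scores (3) with $K\ge K_0$. For any design, $\beta$ and $\sigma$, with probability at least $1-\varepsilon$, the following hold simultaneously for all $M\ne T$ and all $n\ge\max(m_M,m_T)$.*

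*If $M\supset T$, then*

$$\sigma^2\{S_n^*(M)-S_n^*(T)\}\ge c\,\kappa(M\setminus T).\tag{15}$$

*If $M\not\supseteq T$, then*

$$\begin{aligned}\sigma^2\{S_n^*(M)-S_n^*(T)\}\ge{}&c\{\Lambda_n(M)+\kappa(M\setminus T)\}\\&-C\{\kappa(T\setminus M)+H_n(T)-H_n(M\cap T)+\log n\}.\end{aligned}\tag{16}$$

*In particular, with this probability no strict superset of $T$ is ever selected.*

*Proof.* Only models with $m_M<\infty$ need be considered. By (4) and (12), the event $G^+(T)\cap\bigcap_MG(M)$ fails with probability at most

$$24\sum_Me^{-\tau(M)/11}\le48\,\varepsilon^{K/11}\le\varepsilon/8,$$

provided $K\ge66$. We work on this event. For $M\ne T$ put $u_M=3\kappa(M\triangle T)/K$. Then $u_M\ge1$ and $\sum_{M\neq T}e^{-u_M}\le\varepsilon/8$.

If $M\supset T$, Lemma 5.1 with $u=u_M$ and (5) give

$$S_n^*(M)-S_n^*(T)\ge c\,\kappa(M\setminus T)-Cu_M .$$

This implies (15) when $K_0$ is large enough.

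Otherwise put $I=M\cap T$, and write $S_n^*(M)-S_n^*(T)$ as

$$\{S_n^*(M)-S_n^0(M)\}+\{S_n^0(M)-S_n^0(I)\}-\{S_n^0(T)-S_n^0(I)\}-\{S_n^*(T)-S_n^0(T)\}.$$

To the first, second and fourth terms apply Lemma 5.3(a), Lemma 5.1 with (5), and Lemma 5.3(b), respectively, all with $u=u_M$. To the third apply Lemma 5.3(c), for each $n$, with $u=u_M+2\log n$. The result is the lower bound

$$c\Lambda_n(M)+c\,\kappa(M\setminus T)-C\{g_n(I,T)+u_M+\log n\}.$$

Now use (6) and $u_M=3\{\kappa(M\setminus T)+\kappa(T\setminus M)\}/K$. For large $K_0$ this gives (16).

The exceptional sets for each $M$ have total probability at most $4e^{-u_M}$, since $\sum_{n\ge2}n^{-2}<1$. The overall failure probability is at most $5\varepsilon/8$. ∎

**Remark 5.1.** For known variance, $K=9$ is enough for the last assertion of the theorem. Indeed, for $P=[0,1,0]$ and $Q=[\eta,a,0]$ with $a\le1$, direct integration gives

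$$\mathrm E\,e^{-\Delta/4}\le\{2e^{a-1}/(1+a^2)\}^{1/2}\le1 .$$

At $a=0$ the bound is below $e^{-0.153}$. By Jensen's inequality, Ville's inequality and (5), an eligible $M\supset T$ ever scores as well as $T$ with probability at most $\exp[-0.153\{\kappa(M\setminus T)-1\}]$. For $K=9$ these bounds sum to at most $e^{0.153}\varepsilon^{0.377}(e^\varepsilon-1)<\varepsilon$.

## 6 Linear Model: Random Design

Now let the rows $x_i$ be independent copies of a random sequence $x$, independent of the errors. The results of Section 5 apply conditionally on the design.

### 6.1 Cumulative Leverage

The leverages can be controlled by exchangeability alone. For expectations this is a standard argument; see Forster and Warmuth (2002).

**Lemma 6.1.** *Let $I\subset M$, with $1\le k=|M\setminus I|\le n$. For $u>0$,*

$$\Pr\{H_n(M)-H_n(I)>2k\log(en/k)+u\}\le e^{-u}.$$

*If the regressors in $M$ are linearly independent as random variables, then (14) holds almost surely.*

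*Proof.* Put $d_i=h_i^M-h_i^I\in[0,1]$ and $k_i=\nu_i^I-\nu_i^M\le\min(i,k)$. Let $\mathcal G_i$ be generated by the unordered collection of the first $i$ rows, together with all later rows. The variables $d_l$ $(l>i)$ and $k_l$ $(l\ge i)$ are $\mathcal G_i$-measurable. Since $d_i$ is the last diagonal entry of an $i\times i$ projection of rank $k_i$, exchangeability gives $\mathrm E(d_i\mid\mathcal G_i)=k_i/i$.

On $[0,1]$ we have $e^d\le1+2d$ and $e^{-d}\le1-d/2$. Conditioning successively on $\mathcal G_1,\mathcal G_2,\ldots$ therefore gives

$$\mathrm E\exp\sum_{i\le n}\Big(d_i-\frac{2k_i}i\Big)\le1,\qquad\mathrm E\exp\sum_{i\le n}\Big(\frac{k_i}{2i}-d_i\Big)\le1 .$$

The first claim follows from the first inequality, because $\sum_{i\le n}\min(1,k/i)\le k\log(en/k)$.

Under linear independence, a new row leaves any given proper subspace of $\mathbb R^M$ with positive probability. So $k_i=k$ eventually, almost surely. Fatou's lemma, applied to the second inequality, then forces $\sum_id_i=\infty$. ∎

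### 6.2 Consistent Model Selection

We suppose that there are $\gamma,\delta\in(0,1]$ such that, for every $\ell\ge1$ and every finitely supported $b$ vanishing on $\ell$ members of $T$,

$$\Pr\big[\{x^{\mathrm T}(\beta-b)\}^2\ge\ell\delta\sigma^2\big]\ge\gamma.\tag{17}$$

This separation condition is of small-ball type (Mendelson, 2015), and requires no moments.

As an example, suppose every finite linear combination satisfies $\mathrm E(v^{\mathrm T}x)^2\ge\phi\|v\|^2$ and $\mathrm E(v^{\mathrm T}x)^4\le B\{\mathrm E(v^{\mathrm T}x)^2\}^2<\infty$. The Paley–Zygmund inequality then gives (17) with

$$\gamma=\frac1{4B},\qquad\delta=\min\Big\{1,\ \frac{\phi\min_{j\in T}\beta_j^2}{2\sigma^2}\Big\}.$$

**Theorem 6.2.** *Assume (17), and use the scores (3) with $K\ge K_0$. Let $\bar\kappa$ be the largest of $\kappa_0$ and the $\kappa_j$ with $j\in T$.*

*(a) There is a constant $C_\gamma$, depending only on $\gamma$, such that with probability at least $1-2\varepsilon$ we have $\widehat M_n=T$ for every $n$ satisfying*

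$$n\ge C_\gamma(s+\delta^{-1})(\bar\kappa+\log n).\tag{18}$$

*(b) If every finite set of regressors is linearly independent, then almost surely*

$$\min_{M\ne T,\ m_M<n}\{S_n^*(M)-S_n^*(T)\}\to\infty,$$

*and $\widehat M_n=T$ for all large $n$.*

*Proof.* (a) Choose $\theta\in(0,1)$ with $2\theta\log(e/\theta)\le\gamma/32$, so that $\theta\le\gamma/64$. Fix $n$ satisfying (18). Call $M$ *small* if $\tau(M)\le\theta n$. A small model has $|M|\le\theta n$, and by (4) there are at most $2e^{\theta n}$ of them. For large $C_\gamma$,

$$\tau(T)\le(s+1)\bar\kappa\le\theta n/2 .$$

Thus $T$ is small, and every model that is not small has

$$\kappa(M\setminus T)\ge\theta n/2.\tag{19}$$

*The negative term in (16).* Apply Lemma 6.1 to each pair $I\subsetneq T$, with $u=3\kappa(T\setminus I)/K+2\log n$. Apart from probability $\varepsilon/(8n^2)$, for every $M$ with $\ell=|T\setminus M|\ge1$ the subtracted term in (16) is at most

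$$C\ell(\bar\kappa+\log n)\le(C/C_\gamma)\,n\min(1,\ell\delta).\tag{20}$$

*The positive term in (16).* Let $M$ be small. Lemma 6.1 with $I=\emptyset$ gives $H_n(M)\le\gamma n/16$, apart from probability $e^{-\gamma n/32}$. Then $\sum_{i\le n/2}w_i^M\ge n/4$, so $m_M\le n/2$. In particular $T$ is eligible. Moreover, at most $\gamma n/8$ indices $i\le n$ have $w_i^M<\frac12$.

Suppose also that $\ell=|T\setminus M|\ge1$. Let $b_{i-1}$ be the minimum-norm least squares coefficient obtained by fitting $M$ to $(x_l^{\mathrm T}\beta)_{l<i}$. The residual vector of this fit lies in $N_{i-1}^M$, which is orthogonal to $\Pi_i^M\mathbf e_i$. Hence

$$\mu_i^M=(w_i^M)^{1/2}\,x_i^{\mathrm T}(\beta-b_{i-1}).$$

By (17), given the earlier rows, $\{x_i^{\mathrm T}(\beta-b_{i-1})\}^2\ge\ell\delta$ with probability at least $\gamma$. By the binomial Chernoff bound this happens for at least $\gamma n/4$ indices in $(n/2,n]$, apart from probability $e^{-\gamma n/16}$. At least $\gamma n/8$ of these have $w_i^M\ge\frac12$, so

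$$\Lambda_n(M)\ge(\gamma/32)\,n\min(1,\ell\delta).\tag{21}$$

*Conclusion.* For large $C_\gamma$, (19)–(21) show that the right side of (16) is at least $c\theta n\delta/4$ for every $M\not\supseteq T$. The design events used at time $n$ fail with total probability at most

$$\varepsilon/(8n^2)+4e^{-\gamma n/64}.\tag{22}$$

Condition (18) implies $n\ge C_\gamma\log(1/\varepsilon)$. So the sum of (22) over these $n$ is at most $\varepsilon$ when $C_\gamma$ is large. Theorem 5.4 now gives (a).

(b) By (22) and the Borel–Cantelli lemma, the design events hold for all large $n$, almost surely. Each fixed model is eventually small, so $\sum_iw_i^M=\infty$ for every $M$.

For $t>0$, repeat the proof of Theorem 5.4 with $\tau(M)$ replaced by $\max\{\tau(M),t\}$ and $u_M$ by $u_M+t$. Inequality (5) loses at most $t$, and (6) still holds. So (15) and (16) hold for the modified scores, with $Ct$ subtracted, apart from probability

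$$24\sum_Me^{-\max\{\tau(M),t\}/11}+e^{-t}.$$

This tends to 0 as $t\to\infty$, by dominated convergence.

The modification affects only finitely many models, each in finitely many terms. Hence there is an almost surely finite $\Xi$ such that the original scores satisfy (15) and (16), with $\Xi$ subtracted, for all large $n$ and all eligible $M\ne T$.

For $M\not\supseteq T$, the score difference is then at least $c\theta n\delta/4-\Xi$, uniformly in $M$. For any level $A$, (4) and (15) show that all but finitely many strict supersets of $T$ have difference above $A$ whenever $n$ is large and they are eligible. For each of the remaining supersets, the difference tends to infinity by Lemma 6.1 and Theorem 5.2. ∎

**Remark 6.1.** With finitely many linearly independent regressors, (17) is automatic. The open sets $\{v:\Pr(|v^{\mathrm T}x|>\gamma)>\gamma\}$ increase as $\gamma\downarrow0$ and cover the unit sphere, so one of them contains it; and $\|\beta-b\|^2\ge\ell\min_{j\in T}\beta_j^2$. The starting indices are then irrelevant to part (b). Thus the original criterion of Dawid and Musio is strongly consistent for every such random design, with variance known or unknown.

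### 6.3 Optimality

With $p$ regressors, take $\pi_j=1/p$ and $K=K_0$. After enlarging $C_\gamma$, condition (18) follows from

$$n\ge C_\gamma(s+\delta^{-1})\log\frac p{\varepsilon\delta}.\tag{23}$$

For fixed $s$, $\delta$ and $\gamma$, this allows $p$ to grow exponentially in $n$. The following lower bound uses a known construction (Wainwright, 2009), and is included for comparison.

**Proposition 6.3.** *Let the regressors be independent $\mathcal N(0,1)$, let $1\le s\le p/2$, and let each non-zero coefficient equal $\sigma\sqrt{2\delta}$, so that (17) holds with $\gamma=1/12$. Any rule that identifies every support of size $s$ with probability at least $1-\varepsilon$ requires $n\ge\log(p/\varepsilon)/(12\delta)$.*

*Proof.* Consider the $p-s+1$ supports containing $s-1$ given regressors. The Kullback–Leibler divergence between any two of the corresponding data distributions is $2n\delta$. Under the first of them, some other support in this family is selected with probability at most $2\varepsilon/p$. Under its own distribution, that support is selected with probability at least $\frac34$. The data-processing inequality gives

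$$2n\delta\ge\tfrac34\log\frac p{2\varepsilon}-\log2\ge\tfrac16\log\frac p\varepsilon,$$

since $p/\varepsilon\ge8$. ∎

When $1/p\le\delta\le1/s$, this matches (23) up to a constant factor, even against rules that are told $s$, $\delta$ and $\sigma$.

## 7 Discussion

Prior model probabilities can be combined with the prequential Hyvärinen score by converting them into delays. The resulting criterion is free of the scaling constants of the within-model priors, and its choice does not depend on the units of measurement. It needs no time horizon and no bound on the size of the true model. For normal linear models this answers the questions about growing and infinite classes raised by Dawid and Musio (2015a, 2015b).

Sample sizes of the order (23) are already known to be attainable by least squares (Wainwright, 2009), and cumulative leverages are central to the analysis of predictive least squares by Wei (1992). The contribution here is that a homogeneous score with improper priors attains this order, with bounds that hold uniformly over time and without moment conditions on the design.

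Some limitations remain. We have not computed $K_0$, and Remark 5.1 gives an explicit constant only for overfitting with known variance. We do not claim that (23) is optimal outside the range $1/p\le\delta\le1/s$. The proofs use normal errors and a design independent of them. A flat forecast can be scored by other homogeneous rules too, so delays may be useful more widely; the main requirement would be an analogue of Lemma 4.1.

## References

Barron, A. R. and Cover, T. M. (1991). "Minimum Complexity Density Estimation." *IEEE Transactions on Information Theory*, 37: 1034–1054.

Berger, J. O. and Pericchi, L. R. (1996). "The Intrinsic Bayes Factor for Model Selection and Prediction." *Journal of the American Statistical Association*, 91: 109–122.

Brown, R. L., Durbin, J., and Evans, J. M. (1975). "Techniques for Testing the Constancy of Regression Relationships over Time." *Journal of the Royal Statistical Society, Series B*, 37: 149–192.

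Chen, J. and Chen, Z. (2008). "Extended Bayesian Information Criteria for Model Selection with Large Model Spaces." *Biometrika*, 95: 759–771.

Dawid, A. P. (1984). "Statistical Theory: The Prequential Approach." *Journal of the Royal Statistical Society, Series A*, 147: 278–292.

Dawid, A. P. and Musio, M. (2015a). "Bayesian Model Selection Based on Proper Scoring Rules." *Bayesian Analysis*, 10: 479–499.

Dawid, A. P. and Musio, M. (2015b). "Rejoinder." *Bayesian Analysis*, 10: 517–521.

Forster, J. and Warmuth, M. K. (2002). "Relative Expected Instantaneous Loss Bounds." *Journal of Computer and System Sciences*, 64: 76–102.

Hyvärinen, A. (2005). "Estimation of Non-Normalized Statistical Models by Score Matching." *Journal of Machine Learning Research*, 6: 695–709.

Johnson, V. E. and Rossell, D. (2012). "Bayesian Model Selection in High-Dimensional Settings." *Journal of the American Statistical Association*, 107: 649–660.

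Katzfuss, M. and Bhattacharya, A. (2015). "Comment on Article by Dawid and Musio." *Bayesian Analysis*, 10. arXiv:1505.02605.

Lai, T. L. (1976). "On Confidence Sequences." *The Annals of Statistics*, 4: 265–280.

Luo, S. and Chen, Z. (2011). "Extended BIC for Linear Regression Models with Diverging Number of Relevant Features and High or Ultra-High Feature Spaces." arXiv:1107.2502.

Mendelson, S. (2015). "Learning without Concentration." *Journal of the ACM*, 62: article 21.

Moreno, E., Girón, F. J., and Casella, G. (2010). "Consistency of Objective Bayes Factors as the Model Dimension Grows." *The Annals of Statistics*, 38: 1937–1952.

Rudelson, M. and Vershynin, R. (2013). "Hanson–Wright Inequality and Sub-Gaussian Concentration." *Electronic Communications in Probability*, 18: paper 82.

Shao, S., Jacob, P. E., Ding, J., and Tarokh, V. (2019). "Bayesian Model Comparison with the Hyvärinen Score: Computation and Consistency." *Journal of the American Statistical Association*, 114: 1826–1837.

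van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D., and Williamson, R. C. (2015). "Fast Rates in Statistical and Online Learning." *Journal of Machine Learning Research*, 16: 1793–1861.

Ville, J. (1939). *Étude Critique de la Notion de Collectif*. Paris: Gauthier-Villars.

Wainwright, M. J. (2009). "Information-Theoretic Limits on Sparsity Recovery in the High-Dimensional and Noisy Setting." *IEEE Transactions on Information Theory*, 55: 5728–5741.

Wei, C. Z. (1992). "On Predictive Least Squares Principles." *The Annals of Statistics*, 20: 1–42.
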